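# Energy Functions in Continuous Neural Networks: A Short Proof by Maximizing over the Previous State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fogelman Soulié, Mejia, Goles, and Martinez gave a Lyapunov function for the parallel iteration of a symmetric network of continuous elements, and deduced that its cycles have period at most two. We obtain both results from one observation: their function is symmetric in two consecutive states, and the earlier state maximizes it when the later one is held fixed. The proof computes no increment, does not invert the transition function, and distinguishes no cases. It applies to every continuous nondecreasing transition function. We also show that the bound on the period alone follows from sorting a list, with no energy and no continuity.

## 1. Introduction

Goles and Olivos [4] proved that a symmetric network of threshold elements, updated in parallel, has no cycle longer than two. Hopfield [6] made energy functions a standard tool for such networks. Elements with continuous states and discrete time were treated in 1989 by Marcus and Westervelt [10] and by Fogelman Soulié, Mejia, Goles, and Martinez [1]. The main result of [1], its theorems 1 and 2, is that an explicit function $V$ never increases under parallel iteration, and that periods are therefore at most two.

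Proofs shorter than that of [1] come from convexity, which Poljak and Turzík [13] brought to the subject (see also [2,3,11]). The two shortest that we know are recalled in section 2.3. One computes the increment of $V$ and then estimates it. The other uses $f^{-1}$, the inverse of the transition function, to build a second energy which the *next* state *minimizes*, and then identifies that energy with $V$.

We show that neither preparation is needed, because $V$ as originally written is *maximized* by the *previous* state. This gives the decrease and its equality case together. The theorems are not new, and the convexity proofs are already short. Our contribution is to remove their intermediate steps, by a reading of $V$ that we have not seen elsewhere.

Section 2 fixes the notation and describes the earlier arguments. Section 3 contains the proof, which depends on no cited result. Section 4 covers the sequential iteration for completeness.

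## 2. Definitions

### 2.1 Automata networks

A network of $n$ automata is given by a real $n\times n$ matrix $W=(w_{ik})$, thresholds $b\in\mathbb R^n$, and a transition function $f:\mathbb R\to\mathbb R$. In the state $x\in\mathbb R^n$, automaton $i$ receives the input

$$A_i(x)=\sum_k w_{ik}x_k-b_i. \tag{2.1}$$

Unless otherwise stated, **$f$ is continuous and nondecreasing**. This includes the functions of [1], which are continuous, strictly increasing on an interval $]\alpha,\beta[$, and constant on each side of it. We fix any $c\in\mathbb R$ and put

$$F(u)=\int_c^u f(z)\,dz. \tag{2.2}$$

### 2.2 Dynamics on automata networks

The *parallel* iteration starts from any $s(0)\in\mathbb R^n$ and follows the rule

$$s(t+1)=P(s(t)),\qquad P_i(x)=f(A_i(x)). \tag{2.3}$$

In the *sequential* iteration, one step replaces $x_m$ by $f(A_m(x))$ for $m=1,\dots,n$ in turn, always using the current vector $x$. A *limit cycle* is a periodic trajectory, and its *period* is its least period.

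### 2.3 Lyapunov functions

A *Lyapunov function* is a quantity that does not increase along any trajectory. The one proposed in [1, equation (3.4)] for the parallel iteration is, for $t\ge1$,

$$V[s(t)]=H(s(t-1),s(t)),\qquad H(x,y)=y\cdot Wx-\sum_iF(A_i(x))-\sum_iF(A_i(y)). \tag{2.4}$$

We recall the two known ways of handling it when $W$ is symmetric. They serve only for comparison.

#### 2.3.1 Computing the increment

Put $p_i=A_i(s(t-1))$ and $q_i=A_i(s(t+1))$. By expanding, cancelling, and substituting (2.3), one first establishes

$$V[s(t+1)]-V[s(t)]=-\sum_i\big[F(q_i)-F(p_i)-f(p_i)(q_i-p_i)\big]. \tag{2.5}$$

One then shows that each bracket is nonnegative, and finally determines when it vanishes. In [1] these last two steps use the mean value theorem and a division into cases according to the positions of $p_i$ and $q_i$ relative to $]\alpha,\beta[$. The convexity method [2,3,13] replaces them by the tangent-line inequality and its equality case.

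#### 2.3.2 Minimizing over the next state

Let $G$ be a primitive of $f^{-1}$, and put

$$E(x,y)=-y\cdot Wx+b\cdot(x+y)+\sum_i\big[G(x_i)+G(y_i)\big]. \tag{2.6}$$

Energies of this type are used in [8,10]. One shows that $s(t+1)$ is the unique minimizer of $E(s(t),\cdot)$, allowing for minima on the boundary when $f$ saturates. To reach $V$, one must then prove that $E(s(t),s(t+1))-V[s(t)]$ is constant. This takes Young's identity between $F$ and $G$, as in corollary 1 of [1].

## 3. Parallel iterations

**Theorem 1.** *If $W$ is symmetric, then along every trajectory of the parallel iteration and for every $t\ge1$,*

$$V[s(t+1)]\le V[s(t)],$$

*with equality if and only if $s(t+2)=s(t)$.*

**Proof.** Fix $y=s(t)$. Since $y\cdot Wx=\sum_i y_iA_i(x)+y\cdot b$,

$$H(x,y)=\sum_i\big[\,y_iA_i(x)-F(A_i(x))\,\big]+\text{terms independent of }x. \tag{3.1}$$

The function $u\mapsto y_iu-F(u)$ has the nonincreasing derivative $y_i-f(u)$, so it is largest exactly where $f(u)=y_i$. The state $x=s(t-1)$ therefore maximizes all the brackets at once, and *the maximizers of $H(\cdot,y)$ are exactly the states $x$ with $P(x)=y$.* As $W$ is symmetric, so is $H$, and

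$$V[s(t+1)]=H(s(t+1),y)\le H(s(t-1),y)=V[s(t)],$$

with equality if and only if $P(s(t+1))=y$. ∎

**Remark 1.** The only analytic fact used is that a function with nonincreasing derivative is largest exactly where the derivative vanishes. This is the tangent-line inequality in another form, and the earlier proofs rest on it too. The simplification is that it is applied directly to the definition of $V$. Compared with section 2.3.1, the identity (2.5) is not needed, and equality just says that $s(t+1)$ is another maximizer. Compared with section 2.3.2, of which our argument is the Legendre dual, there is no inverse function, no boundary minimum, and no second energy to identify with $V$.

**Theorem 2.** *If $W$ is symmetric, every limit cycle of the parallel iteration has period 1 or 2.*

**Proof.** On a cycle, $V[s(t)]$ is periodic and nonincreasing, hence constant. Theorem 1 then gives $s(t+2)=s(t)$. ∎

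This completes the proof of theorems 1 and 2 of [1], without their assumptions of strict monotonicity and saturation. The usual invariance argument [9] extends the conclusion to trajectories that never enter a cycle.

**Corollary 1.** *If $W$ is symmetric and $f$ is bounded, every accumulation point $y$ of a parallel trajectory satisfies $P^2(y)=y$.*

**Proof.** The trajectory is bounded, so there are times $t_j\to\infty$ such that $s(t_j+1)\to y$ and $s(t_j)$ converges to some $x$. Then $P(x)=y$. The function $U(z)=H(z,P(z))$ is continuous, and $U(s(t))=V[s(t+1)]$ is nonincreasing. Its limit is thus equal to both $U(x)$ and $U(P(x))$. Theorem 1, applied at $t=1$ to the trajectory starting from $x$, gives $P^3(x)=P(x)$. ∎

The corollary does not assert convergence to a single cycle. Koiran [8] proves that under further hypotheses.

If only the period is wanted, the energy can be dropped, and continuity with it. The next statement covers threshold and multithreshold functions, whatever values they take at their jumps, provided they remain nondecreasing. Its proof combines the summation around a cycle used in [4,12,13] with the exchange argument for the rearrangement inequality [5, chapter X].

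**Theorem 3.** *Theorem 2 holds for every nondecreasing $f$, continuous or not.*

**Proof.** Index the cycle by $t$ modulo its period. Shifting $t$ and using the symmetry of $W$ gives $\sum_t s(t+1)\cdot Ws(t)=\sum_t s(t-1)\cdot Ws(t)$. Subtracting $\sum_t b\cdot s(t)$ from both sides,

$$\sum_i\sum_t s_i(t+1)\,A_i(s(t))=\sum_i\sum_t s_i(t-1)\,A_i(s(t)). \tag{3.2}$$

Fix $i$ and write $a_t=A_i(s(t))$. Let $(z_t)$ be a rearrangement of the list $(s_i(t))$ that maximizes $\sum_t z_ta_t$. If $a_t<a_{t'}$ then $z_t\le z_{t'}$, since otherwise exchanging $z_t$ and $z_{t'}$ would increase the sum. Order the times by increasing $a_t$, breaking ties by increasing $z_t$. In this order both $(z_t)$ and $(s_i(t+1))=(f(a_t))$ are sorted versions of the same list, so they coincide.

Thus, for every $i$, the list $(s_i(t+1))$ is the only maximizing rearrangement. The list $(s_i(t-1))$ is also a rearrangement, so (3.2) forces $s_i(t-1)=s_i(t+1)$ for all $i$ and $t$. ∎

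## 4. Sequential iterations

We include theorem 4 of [1] so that both iteration modes are covered. The argument is the standard one-coordinate computation (compare [6,7,8]), and we claim no novelty for it.

Let $f$ be as in [1], let $J=f(\mathbb R)$, and let $f^{-1}:J\to[\alpha,\beta]$ be the inverse of $f$ on $[\alpha,\beta]$. Every trajectory lies in $J^n$ after one step. For $x\in J^n$ put

$$V_{\rm seq}(x)=-\tfrac12\,x\cdot Wx+b\cdot x+\sum_i\int_{v_0}^{x_i}f^{-1}(z)\,dz. \tag{4.1}$$

The choice of $v_0\in J$, which is $0$ in [1], affects only an additive constant.

**Theorem 4.** *If $W$ is symmetric with nonnegative diagonal, every update of one automaton that changes a state $x\in J^n$ strictly decreases $V_{\rm seq}$. In particular, $V_{\rm seq}$ is a Lyapunov function for the sequential iteration, whose limit cycles are all fixed points.*

**Proof.** Suppose automaton $m$ moves from $v=x_m$ to $v'=f(a)\ne v$, where $a=A_m(x)$. By the symmetry of $W$, the change in $V_{\rm seq}$ is

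$$-\tfrac12\,w_{mm}(v'-v)^2-\int_v^{v'}\big[a-f^{-1}(z)\big]\,dz. \tag{4.2}$$

Let $z$ lie strictly between $v$ and $v'$. Since $f$ is nondecreasing, $a-f^{-1}(z)$ has the sign of $f(a)-z=v'-z$, which is the sign of $v'-v$. The integral is therefore positive, and (4.2) is negative. ∎

## 5. Conclusion

The parallel energy of [1] is the value of a maximum, $V[s(t)]=\max_xH(x,s(t))$, attained exactly at the predecessors of $s(t)$. By symmetry, the next energy is the value of the same function at the successor of $s(t)$. It is therefore smaller unless that successor is also a predecessor, which is to say that the period is at most two. We have not revisited the transient estimates or the simulations of [1].
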